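# A Short Proof of the Polylogarithmic Guarantee for Job Shop Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The non-preemptive *job shop scheduling* problem asks for a shortest schedule of $n$ jobs on $m$ machines, where each job is a sequence of at most $\mu$ operations on prescribed machines. Shmoys, Stein and Wein gave a randomized polynomial-time algorithm that, with high probability, comes within a factor $O(\log^2(m\mu)/\log\log(m\mu))$ of the optimum. We prove their theorem in about a page, using one Chernoff bound and one fact about divisibility by powers of 2. The proof needs no reduction of the number of jobs, no vector-sum theorem and no recursion, and it replaces one factor of $\log(m\mu)$ by $\log\mu$. A separate refinement gives a deterministic polynomial-time algorithm with guarantee $O\big(\frac{\log m}{\log\log m}(1+\frac{\log\mu}{\log\log m})\big)$.

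**Key Words:** scheduling, approximation algorithms, random delays

**AMS subject classifications:** 68W20, 68W25, 90B35

## 1 Introduction

A *job shop* consists of $m$ machines and $n$ jobs. Every job is a list of at most $\mu$ operations, to be carried out in the listed order, and every operation needs one particular machine for a given amount of time. A job may return to the same machine any number of times. The aim is to finish all the work as early as possible, and we write $C^*_{\max}$ for the length of a shortest schedule. The problem is strongly $\mathcal{NP}$-hard, and the first polylogarithmic performance guarantee for it is due to Shmoys, Stein and Wein [8]. Our purpose is to give a short, self-contained proof of their main theorem, in the following slightly stronger form.

**Theorem 1.1** There is a randomized polynomial-time algorithm that, given any job shop instance, returns a valid schedule whose length is, with high probability,
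$$O\left(\log\mu\cdot\frac{\log(m\mu)}{\log\log(m\mu)}\,C^*_{\max}\right),\qquad\text{and hence}\qquad O\left(\frac{\log^2(m\mu)}{\log\log(m\mu)}\,C^*_{\max}\right).$$

The failure probability can be made at most $2^{-r}$ by multiplying the running time by $r$, with no change in the guarantee. Inside asymptotic notation, $\log x$ stands for $\max\{1,\log_2x\}$.

Formally, the machines are $M_1,\ldots,M_m$, each with at least one operation, and the jobs are $J_1,\ldots,J_n$. An operation $o$ has a nonnegative integer processing time $p_o$. A schedule is *valid* if each operation runs on its machine without interruption, no machine runs two operations at once, and no operation starts before its predecessor in the same job has ended.

Let $P_{\max}$ be the largest total processing time of a job, and let $\Pi_{\max}$ be the largest total processing time required of a machine. Then
$$L=\max\{P_{\max},\Pi_{\max}\}\le C^*_{\max},$$
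and we may assume that $L>0$. We prove all of our bounds with $L$ in place of $C^*_{\max}$.

The proof in [8] starts from an idea that Leighton, Maggs and Rao [3] introduced for packet routing: if the jobs are delayed at random, few of them want the same machine at the same moment. To turn this into a valid schedule, Shmoys, Stein and Wein round the processing times to powers of 2, rearrange the operations recursively, and then flatten the result. The bound so obtained depends on $n$ and on the largest processing time, and two further reductions remove this dependence. One of them hands all jobs with only short operations to an algorithm of Sevast'yanov [7], which rests on a geometric theorem about sums of vectors. Goldberg, Paterson, Srinivasan and Sweedyk [2] kept these reductions and refined the rearrangement. They obtained a deterministic guarantee of $O((\log(m\mu)/\log\log(m\mu))^2)$, and better ones when the processing times are small.

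The work closest in form to ours is the recent $O(\log m)$-approximation algorithm of Ma, Hu, Chen, Lin and Zhang [5] for *flow shops*, in which all jobs visit each machine once and in the same order. They measure time in units of $L/m$, label each operation with a point of a dyadic grid, and execute batches of operations in the order of their labels. The labels are found by several rounds of vector balancing, and the analysis uses the fact that the operations of a job lie on distinct machines.

We use the random delays of [3, 8], together with a coarse time unit and labeled batches as in [5]. Our contribution is to show that, in a general job shop, one delay per job and one labeling rule are enough. Each operation receives a window of consecutive integers and is labeled by the one that is divisible by the highest power of 2. This rule, familiar from interval trees, replaces both the rounding to powers of 2 and the recursion. We then bound the *total processing time* that a batch places on a machine, rather than the number of operations. Only $3m\mu$ such totals exist, however many jobs there are, so the two reductions are not needed.

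Section 2 contains the entire proof of Theorem 1.1. In Section 3 we change the base of the labeling rule and choose the delays deterministically.

**Theorem 1.2** There is a deterministic polynomial-time algorithm that, given any job shop instance, returns a valid schedule of length
$$O\left(\frac{\log m}{\log\log m}\left(1+\frac{\log\mu}{\log\log m}\right)C^*_{\max}\right).$$

This guarantee is always $O((\log(m\mu)/\log\log(m\mu))^2)$, so it recovers the bound of [2] quoted above. It is asymptotically smaller when, for example, $\mu$ is polylogarithmic in $m$.

## 2 The Basic Algorithm

Choose the unit of time so that $L=\mu$. The processing times are now rational, and they add up to at most $\mu$ in each job and on each machine. Define the *weight* $w(t)$ of a positive integer $t$ to be the largest power of 2 that divides $t$. The weights of $1,2,3,\ldots$ are thus $1,2,1,4,1,2,1,8,\ldots$. The algorithm has three steps.

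1. For each job $J_j$, choose a *delay* $d_j$ uniformly and independently from $\{1,\ldots,\mu\}$. Starting at $d_j$, hand out consecutive integers to the operations of $J_j$ in order, giving $\ell_o=\lfloor p_o\rfloor+1$ of them to operation $o$. These integers form the *window* of $o$.

2. *Stamp* each operation with the integer of largest weight in its window. The operations with stamp $t$ form *batch* $t$.

3. Run the batches one after another, in increasing order of $t$. Within a batch, each machine processes its operations back to back, in any order. The batch ends when every machine is done.

The stamp is well defined, since between two odd multiples of $2^h$ there is an even one. For example, a job with delay 3 and window sizes $2,5,1$ has windows $\{3,4\}$, $\{5,\ldots,9\}$, $\{10\}$ and stamps $4,8,10$.

A job uses at most $P_{\max}+\mu\le2\mu$ integers, so all windows lie in $\{1,\ldots,3\mu\}$, and the algorithm takes polynomial time. The stamps increase strictly along each job. Hence a batch contains at most one operation of any job, the operations of a job are run in the right order, and the schedule is valid whatever the delays.

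To bound its length, we first show that a batch of small weight contains only short operations.

**Lemma 2.1** If operation $o$ has stamp $t$, then $p_o<\ell_o<2w(t)$.

*Proof:* The integers $t-w(t)$ and $t+w(t)$ are multiples of $2w(t)$, so neither is in the window of $o$. The window therefore lies strictly between them. ■

**Lemma 2.2** Let $\tau\ge1$. With probability at least $1-3m\mu(e/\tau)^\tau$, every batch $t$ lasts at most $2\tau w(t)$.

*Proof:* Fix a machine $M_k$ and a batch $t$. Let $X_j$ be the time for which $J_j$ uses $M_k$ in this batch, divided by $2w(t)$, and let $X=\sum_jX_j$. The $X_j$ are independent, since $X_j$ depends only on $d_j$. A job has at most one operation in the batch, so $0\le X_j\le1$ by Lemma 2.1.

Any operation $o$ has stamp $t$ with probability at most $2w(t)/\mu$. Indeed, by Lemma 2.1 the probability is zero unless $\ell_o<2w(t)$, and at most $\ell_o$ of the $\mu$ possible delays put $t$ in the window of $o$. Consequently
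$$\mathrm E[X]\le\sum_{o\text{ on }M_k}\frac{p_o}{2w(t)}\cdot\frac{2w(t)}{\mu}\le\frac{\Pi_{\max}}{\mu}\le1 .$$

The rest is the usual Chernoff calculation. By convexity, $\tau^x\le1+(\tau-1)x$ for $0\le x\le1$, and so
$$\mathrm E[\tau^X]\le\prod_j\big(1+(\tau-1)\mathrm E[X_j]\big)\le e^{\tau-1}.$$
Markov's inequality gives $\Pr[X>\tau]\le(e/\tau)^\tau$. The lemma follows by summing over the $3m\mu$ pairs $(k,t)$. ■

*Proof of Theorem 1.1:* Let $\tau$ be the least positive integer with $(\tau/e)^\tau\ge6m\mu$. Then $\tau=O(\log(m\mu)/\log\log(m\mu))$, and the conclusion of Lemma 2.2 holds with probability at least $1/2$.

At most $3\mu/2^h$ of the integers $1,\ldots,3\mu$ have weight $2^h$, and at most $1+\log_2(3\mu)$ different weights occur. So when the conclusion of Lemma 2.2 holds, the length of the schedule is at most
$$2\tau\sum_{t=1}^{3\mu}w(t)\le2\tau\cdot3\mu\,\big(1+\log_2(3\mu)\big)=6\tau\log_2(6\mu)\cdot L .$$
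Run the algorithm $r$ times independently and keep the shortest schedule. It exceeds this bound with probability at most $2^{-r}$. ■

## 3 A Deterministic Approximation Algorithm

In this section we prove Theorem 1.2. Nothing here is needed for Theorem 1.1. The idea of saving a factor by treating several scales of processing time together comes from [2]. In our setting it amounts to a change of base.

We keep the time unit, the windows and Step 3 of Section 2. Fix an integer $b$ with $2\le b\le m+1$, and now let $w(t)$ be the largest power of $b$ that divides $t$. Counting as before,
$$W:=\sum_{t=1}^{3\mu}w(t)\le3\mu\big(1+\log_b(3\mu)\big).\tag{1}$$

The window of an operation $o$ may now contain several integers of largest weight. Call them the *candidates* of $o$, and let $r_o$ be their number. Stamping each operation with any one of its candidates gives a valid schedule, because the stamps still increase strictly along each job.

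**Lemma 3.1** If $t$ is a candidate of $o$, then $\ell_o<b\,w(t)$ and $\ell_o<2r_ow(t)$.

*Proof:* The window contains no multiple of $b\,w(t)$, which gives the first inequality. It contains exactly $r_o$ multiples of $w(t)$, so $\ell_o<(r_o+1)w(t)\le2r_ow(t)$. ■

Imagine that each operation divides its processing time equally among its candidates. Let $f(k,t)$ be the resulting load of $M_k$ at $t$, that is, the sum of $p_o/r_o$ over the operations $o$ on $M_k$ that have $t$ as a candidate. Put $F(t)=\max_kf(k,t)$. We first find stamps that nearly achieve these loads, and then find delays that make the loads small.

### 3.1 Choosing the Stamps

The next lemma is a special case of the rounding theorem of Lenstra, Shmoys and Tardos [4]. We prove it directly, by the classical earliest-deadline argument.

**Lemma 3.2** Given any delays, one can in polynomial time stamp each operation with one of its candidates so that every batch $t$ lasts at most $F(t)+b\,w(t)$.

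*Proof:* We treat each machine $M_k$ and each weight $w$ separately. Let $t_1<t_2<\cdots$ be the integers of weight $w$ in $\{1,\ldots,3\mu\}$, and consider the operations on $M_k$ whose candidates have weight $w$. The candidates of such an operation are consecutive terms of this list. Call the last of them its *deadline*.

Visit $t_1,t_2,\ldots$ in turn. At $t_i$, take the unstamped operations that have $t_i$ as a candidate, earliest deadline first, and stamp them with $t_i$. Stop when their total processing time exceeds $f(k,t_i)$ or none is left. By Lemma 3.1 each has $p_o<bw$, so the total is at most $f(k,t_i)+bw$. It remains to show that every operation is stamped.

Suppose that an operation with deadline $t_v$ is never stamped. Call an operation *urgent* if its deadline is at most $t_v$. Call $t_i$ *full* if the operations stamped $t_i$ are all urgent and have total processing time more than $f(k,t_i)$. If $t_i$ is a candidate of an urgent operation that is still unstamped after the visit to $t_i$, then the stamping rule shows that $t_i$ is full. In particular, $t_v$ is full.

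Let $u$ be the least index such that $t_u,\ldots,t_v$ are all full. An operation stamped in this range has no candidate after $t_v$, because it is urgent. It has none before $t_u$, because $t_{u-1}$ would then be one of its candidates and would be full. Its whole processing time is therefore counted in $f(k,t_u)+\cdots+f(k,t_v)$. But by fullness, the operations stamped in this range have total processing time greater than that sum, a contradiction. ■

### 3.2 Choosing the Delays

We use the method of conditional expectations, in the manner of Raghavan [6]. Only the sum of the batch lengths matters, so no union bound over $t$ is needed, and the loss depends on $m$ alone. Factors of this kind also appear in [2] and, for unit processing times, in the work of Bansal, Kimbrel and Sviridenko [1].

**Lemma 3.3** Delays satisfying
$$\sum_{t=1}^{3\mu}F(t)\le2W\,\frac{b+\ln m}{\ln b}$$
can be found in deterministic polynomial time.

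*Proof:* Let $x_j(k,t)$ be the contribution of $J_j$ to $f(k,t)$, divided by $2w(t)$. It depends only on $d_j$. At most one operation $o$ of $J_j$ contributes, and in that case Lemma 3.1 gives
$$x_j(k,t)=\frac{p_o}{2r_ow(t)}\le\frac{p_o}{\ell_o}\le1 .$$
If the delays are uniform and independent, the window of $o$ contains $t$ with probability at most $\ell_o/\mu$. Hence
$$\sum_j\mathrm E[x_j(k,t)]\le\sum_{o\text{ on }M_k}\frac{p_o}{\mu}\le1 .$$
It follows, as in Lemma 2.2, that the quantity
$$\Phi=\sum_{t=1}^{3\mu}\frac{w(t)}{W}\sum_{k=1}^m\prod_{j=1}^n\big(1+(b-1)x_j(k,t)\big)$$
has expectation at most $me^{b}$.

Fix $d_1,\ldots,d_n$ one at a time, each time choosing a value that minimizes the conditional expectation of $\Phi$. This expectation is obtained by replacing each factor whose delay is not yet fixed by its average over the $\mu$ possible delays. It can therefore be computed exactly, in rational arithmetic and in polynomial time. It never increases, so the final delays satisfy $\Phi\le me^b$.

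Let $y_t=F(t)/(2w(t))=\max_k\sum_jx_j(k,t)$. We use the convexity of $y\mapsto b^y$, and then the inequality $b^x\le1+(b-1)x$ for $0\le x\le1$, to get
$$b^{\,\sum_tw(t)y_t/W}\le\sum_t\frac{w(t)}{W}\,b^{\,y_t}\le\Phi\le me^b .$$
The exponent on the left equals $\sum_tF(t)/(2W)$. Taking logarithms proves the lemma. ■

*Proof of Theorem 1.2:* Choose the delays by Lemma 3.3 and the stamps by Lemma 3.2. By (1), and since $L=\mu$, the schedule has length at most
$$\sum_t\big(F(t)+b\,w(t)\big)\le3L\,\big(1+\log_b(3\mu)\big)\left(2\,\frac{b+\ln m}{\ln b}+b\right).\tag{2}$$
Take $b=2+\lfloor\sqrt{\ln m}\rfloor$. Then $\ln b=\Theta(\log\log m)$, the last factor is $O(\log m/\log\log m)$, and the theorem follows. ■

For $b=2$ each operation has a single candidate, so Lemma 3.2 can be skipped, and Lemma 3.3 simply derandomizes the algorithm of Section 2. The bound (2) is then $O(\log m\log\mu\cdot L)$, which already implies the deterministic $O(\log^2(m\mu))$ guarantee of [8].

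## 4 Conclusions and Open Problems

The proof in Section 2 accounts for the two logarithmic factors separately. One is the average weight of the integers $1,\ldots,3\mu$, and the other is the cost of waiting for the busiest machine in each batch.

Since our bounds are relative to $L$, they extend to *dag shops* by an observation from [8]. In a dag shop the operations of a job are only partially ordered, but must still run one at a time. Replacing each partial order by a linear extension leaves $L$ unchanged, and $L$ is a lower bound for the original instance.

We close with two questions.

- For flow shops, Ma et al. [5] show that the best ratio achievable in deterministic polynomial time is $\Theta(\log m)$, assuming $\mathcal P\ne\mathcal{NP}$. Can a ratio of $O(\log(m\mu))$ be achieved when jobs may revisit machines?
- Step 3 makes all machines wait at the end of every batch. Does the worst-case guarantee improve if each machine keeps the same order of operations but starts each one as early as possible?
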